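\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\RRR}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}

\title{Trivialisable control-affine systems in arbitrary dimension:\\ a linear test of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
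We characterise locally trivialisable control-affine systems with any number $n$ of states and $m$ of controls. We assume that the control distribution $\GGG$ is involutive of rank $m$ (which is necessary), that $\GGG+[f,\GGG]$ has constant rank $m+k$, and one further constant rank condition, which is automatic for analytic systems. Trivialisability is then equivalent to the smooth solvability of an explicit system of linear algebraic equations. For analytic systems, and at generic points of smooth ones, this is an equality of two ranks. The equations use $\rho(k)$ derivatives transverse to $\GGG$, where $\rho(k)=k+1$ for $k\leq2$ and $\rho(k)=k$ for $k\geq3$. This order does not depend on $n$, and we prove that it is optimal for every $k$. The result extends the criterion of Serres and of Schmoderer and Respondek, which concerns three states and one control.
\end{abstract}

\section{Introduction}

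The objects of this paper are control-affine systems
\[
\Sigma\,:\ \dot\xi=f(\xi)+\sum_{i=1}^m g_i(\xi)u_i,\qquad u_i\in\RR,
\]
on an $n$-dimensional manifold $\MMM$. All data are $C^\infty$-smooth, and we work near a point $\xi_0$. We write $\Sigma=(f,g)$ and set
\[
\GGG=\spn\{g_1,\dots,g_m\},\qquad \GGG^1=\GGG+[f,\GGG].
\]
Two systems are \emph{feedback equivalent} if a diffeomorphism maps the affine distribution $f+\GGG$ of the first onto that of the second. The following notion is due to Serres \cite{Se06,Se09}, and its control-affine version to Schmoderer and Respondek \cite{SR}.

\begin{definition}[Trivialisable systems]
The system $\Sigma$ is locally trivialisable at $\xi_0$ if, near $\xi_0$, it is feedback equivalent to a system
\[
(T)\,:\ \dot x=F(w),\quad \dot w=u,\qquad x\in\RR^{n-m},\quad w,u\in\RR^m .
\]
\end{definition}

Two kinds of characterisations are given in \cite{SR}. Theorem~1 of that paper holds for all $n$ and $m$, but it requires finding either special coordinates or $n-m$ commuting symmetries transverse to $\GGG$. Theorem~3, which completes a result of Serres, can be checked by differentiation: the control curvature and two derivatives of the centro-affine curvature have to vanish. It is restricted to $n=3$ and $m=1$, under two non-degeneracy assumptions, and its extension to several inputs is posed as a problem in \cite{SR}.

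We solve that problem for all $n$ and $m$ under the following regularity assumptions near $\xi_0$:
\begin{enumerate}
\item[(R1)] $\GGG$ is involutive and of constant rank $m$;
\item[(R2)] $\GGG^1$ has constant rank $m+k$ (so that $0\leq k\leq m$);
\item[(R3)] $\HHH=\GGG+\spn\{f,\ \mathrm{ad}_{g_{i_1}}\cdots\mathrm{ad}_{g_{i_j}}f : j\geq1\}$ has constant rank along the leaf of $\GGG$ through $\xi_0$.
\end{enumerate}
Assumption (R1) is necessary for trivialisability, and (R2) is the assumption of \cite[Theorem 1(i)]{SR}. Assumption (R3) holds whenever $\HHH(\xi_0)=T_{\xi_0}\MMM$, and for every analytic system satisfying (R1). All three follow from the first assumption of \cite[Theorem 3]{SR}, namely $f\wedge g\wedge[g,f]\neq0$.

Our criterion is a system of \emph{linear algebraic} equations. Its order, by which we mean the number of derivatives taken transversally to $\GGG$, is
\begin{equation}\label{eq:rho}
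\rho(k)=\begin{cases}k+1,& k\leq 2,\\ k,& k\geq3.\end{cases}
\end{equation}
It is thus bounded in terms of the number of controls alone, and we show that it is the smallest order that works for all systems with a given $k$.

Related questions have been studied in differential geometry. A Finsler metric is locally Minkowskian if and only if it is of Berwald type and its connection is flat \cite{BCS}. This is a second order test for systems whose admissible velocities form strongly convex hypersurfaces around the origin. Guillemin \cite{Gu} characterised flat $G$-structures of finite type by the vanishing of structure tensors, whose number depends on the prolongations of the Lie algebra of $G$. Hwang and Mok \cite{HM} proved that the second prolongation vanishes for the cone over an irreducible, nonsingular, linearly non-degenerate, proper subvariety of a complex projective space. Flatness theorems for special classes of cone structures can be found in \cite{Hw,FH,FK}. In our setting the velocities form a germ of a submanifold of any codimension, with no condition on its second fundamental form. Its symmetry algebra can be of infinite type, and obstructions of arbitrarily high order occur. The main new ingredient is a vanishing theorem for prolongations in this generality (Proposition~\ref{prop:vanishing}).

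\subsection{Outline of the paper}

The next subsection collects the tools that we use. In Section~\ref{sec:main} we state the characterisation (Theorem~\ref{thm:main}), bound the degree of polynomial symmetries, and deduce the theorem from that bound. In Section~\ref{sec:order} we prove that $\rho(k)$ is optimal (Theorem~\ref{thm:sharp}). We also show that first order conditions suffice for non-degenerate single-input systems with $n\geq4$. Two technical lemmas are proved in the appendices.

\subsection{Preliminaries}

We write $\partial_aP=DP(\cdot)\,a$ for the derivative of a map $P$ along a vector $a$. A function is $O(|h|^j)$ if its $h$-derivatives of order less than $j$ vanish at $h=0$, for all values of the other variables.

\paragraph{Admissible velocities.}
Assume (R1) and (R2), put $d=n-m$, and let $\XXX=\MMM/\GGG$ be the local space of leaves. After rectifying $\GGG$, the projection of $f$ to $\XXX$ has rank $k$ as a function of the leaf variables. Taking $k$ of its components as new leaf variables and applying a feedback, we obtain the \emph{prenormal form}
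\begin{equation}\label{eq:prenormal}
\dot y=w,\qquad \dot z=\ff(x,w),\qquad \dot w=u,\qquad \dot w'=u',
\end{equation}
where $x=(y,z)\in\RR^k\times\RR^{d-k}$, $w\in\RR^k$, $w'\in\RR^{m-k}$, and $\xi_0=(x_0,w_0,w_0')$. We set
\[
F(x,w)=(w,\ff(x,w)),\qquad N(x,w)=\Big(-\frac{\partial\ff}{\partial w},\ I_{d-k}\Big).
\]
The projected velocities form the submanifold $\SSS=\{(x,F(x,w))\}$ of $T\XXX$. It is feedback invariant, and we regard it as a germ at $(x_0,F(x_0,w_0))$. Since $\SSS$ determines \eqref{eq:prenormal}, the system $\Sigma$ is locally trivialisable if and only if the fibre of $\SSS$ is independent of $x$ in some coordinates on $\XXX$.

\paragraph{Euler-like vector fields.}
Let $(x,p)$ be the induced coordinates on $T\XXX$. To a vector field $e$ on $\XXX$ we attach the field
\[
e^\sharp=e\,\partial_x+(De\,p-p)\,\partial_p
\]
on $T\XXX$. It is the tangent lift of $e$ minus the generator of the fibre dilations, so it does not depend on coordinates. Up to sign, its component normal to $\SSS$ is
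\begin{equation}\label{eq:D}
(\DDD e)(x,w)=\frac{\partial\ff}{\partial x}\,e-N\,(De\,F-F).
\end{equation}
Hence the order of vanishing of $\DDD e$ along a fibre of $\SSS$ does not depend on coordinates either.

The field $e$ is \emph{Euler-like at $x$} if $e(x+h)=h+O(|h|^2)$. In that case there is a change of coordinates, tangent to the identity at $x$, after which $e(x+h)=h$; see \cite{BLM} and \cite[Lemma 2.1]{Me}. It is constructed there as the flow of an explicit time-dependent vector field, so it depends smoothly on parameters. The idea of obtaining normal forms from Euler-like fields is taken from these papers. In our situation, if $e(x)=x$ then $\DDD e=\frac{\partial \ff}{\partial x}x$, and therefore
\begin{equation}\label{eq:radial}
\ff(x,w)-\ff(0,w)=\int_0^1(\DDD e)(\tau x,w)\,\frac{d\tau}{\tau}.
\end{equation}
In particular, if $e^\sharp$ is tangent to $\SSS$, then coordinates that linearise $e$ trivialise the system.

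\paragraph{Linear and polynomial symmetries.}
Let $S$ be a submanifold of a real vector space $V$, with tangent spaces $T_s\subset V$. Its linear symmetries form the Lie algebra
\[
\g(S)=\{A\in\mathfrak{gl}(V): As\in T_s\text{ for all }s\in S\}.
\]
For $\g\subset\mathfrak{gl}(V)$, let $\g_j$ be the space of homogeneous polynomial maps $P:V\to V$ of degree $j$ such that $DP(x)\in\g$ for all $x$. For $j\geq1$ this is the $(j-1)$-th prolongation of $\g$. We have $\partial_a\g_{j+1}\subset\g_j$, so $\g_j=0$ implies $\g_{j+1}=0$.

We call $S$ \emph{reduced} if every non-empty open subset of $S$ spans $V$ and $\bigcap_{s\in S}T_s=0$.

\begin{lemma}\label{lem:split}
Suppose that all non-empty open subsets of $S$ span the same subspace $U$, and let $s_0\in S$. There is a decomposition $V=V_0\oplus\bar V\oplus W$, with $U=\bar V\oplus W$, such that $s_0$ has arbitrarily small neighbourhoods in $S$ of the form
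\[
S'=\{0\}\times\bar S\times\Omega,\qquad \bar S\subset\bar V\text{ reduced},\quad \Omega\subset W\text{ open}.
\]
Every element of $\g(S')$ preserves $U$ and $W=\bigcap_{s\in S'}T_s$, and induces an element of $\g(\bar S)$ on $U/W\cong\bar V$.
\end{lemma}

\begin{proof}
The space $\bigcap_{s\in S'}T_s$ can only grow when the neighbourhood $S'$ shrinks, so it equals a fixed $W\subset U$ for all small $S'$. Constant vector fields with values in $W$ are tangent to $S'$. This gives the product decomposition, and $\bar S$ is reduced by the choice of $U$ and $W$. Let $A\in\g(S')$. Then $AU\subset U$, because $As\in T_s\subset U$. For $v\in W$, the constant field $Av$ is the bracket of the fields $v$ and $s\mapsto As$, which are both tangent to $S'$. Hence $Av\in W$. The last claim follows by projection.
\end{proof}

\section{Trivial systems with any number of states and controls}\label{sec:main}

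\subsection{Characterisation of trivialisable systems}

Fix $r\geq0$. Given a point $x$ and a collection $\Gamma=(\Gamma_\alpha)$ of vectors of $\RR^d$, define a vector field, Euler-like at $x$, by
\[
e_{x,\Gamma}(x+h)=h+\sum_{2\leq|\alpha|\leq r+1}\Gamma_\alpha h^\alpha .
\]
The \emph{test of order $r$} is the system of equations
\begin{equation}\tag{$L_r$}
\partial_h^\beta\big|_{h=0}(\DDD e_{x,\Gamma})(x+h,w)=0,\qquad 1\leq|\beta|\leq r.
\end{equation}
The equation for $\beta=0$ holds automatically. By \eqref{eq:D}, the test is a linear algebraic system $M(x,w)\Gamma=b(x,w)$. Its coefficients are polynomials in $w$, $\partial_x^\beta\ff$, and $\partial_x^\beta\partial_w\ff$, with $|\beta|\leq r$.

We say that $(L_r)$ is \emph{solvable} if it has a smooth solution $\Gamma=\Gamma(x)$, independent of $w$, near $(x_0,w_0)$. No derivative of $\Gamma(x)$ appears in the equations. Solvability means that there is a smooth family of vector fields $e_x$ such that
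\begin{equation}\label{eq:family}
e_x\text{ is Euler-like at }x,\qquad (\DDD e_x)(x+h,w)=O(|h|^{r+1}),
\end{equation}
so it is a feedback invariant property.

To express it by ranks, let $\ell\geq r$, and let $M_\ell(\xi)\Gamma=b_\ell(\xi)$ consist of the equations
\[
\partial_w^\gamma\partial_h^\beta\big|_{h=0}(\DDD e_{x,\Gamma})(x+h,w)=0,\qquad 1\leq|\beta|\leq r,\quad |\beta|+|\gamma|\leq\ell .
\]
Put $\widehat M_\ell=(M_\ell\,|\,b_\ell)$. We call $\xi_0$ \emph{$\ell$-regular} if $\rk M_{\ell+1}(\xi)=\rk M_\ell(\xi_0)$ for all $\xi$ near $\xi_0$. Let $c$ be the number of scalar unknowns. The ranks of $M_r,\dots,M_{r+c+1}$ form a non-decreasing sequence bounded by $c$, and they are locally constant on an open and dense set. Every point of that set is therefore $\ell$-regular for some $\ell\leq r+c$.

\begin{theorem}[Characterisation of trivialisable systems]\label{thm:main}
Let $\Sigma$ be a smooth control-affine system with $n$ states and $m$ controls that satisfies {\rm(R1)--(R3)} at $\xi_0$. Let $r=\rho(k)$ be given by \eqref{eq:rho}. The following are equivalent:
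\begin{enumerate}
\item[(i)] $\Sigma$ is locally trivialisable at $\xi_0$;
\item[(ii)] the linear algebraic system $(L_r)$ is solvable.
\end{enumerate}
Both are implied by the condition
\begin{enumerate}
\item[(iii)] for some $\ell\geq r$, we have $\rk\widehat M_{\ell+1}(\xi)=\rk M_\ell(\xi_0)$ for all $\xi$ near $\xi_0$.
\end{enumerate}
If $\Sigma$ is analytic, the three conditions are equivalent. They are also equivalent if $\xi_0$ is $\ell$-regular, and then that value of $\ell$ can be used in (iii).
\end{theorem}

The theorem needs no accessibility or convexity assumption, and the case $f(\xi_0)\in\GGG(\xi_0)$ is allowed. For single-input systems the order is at most two in every dimension.

\begin{remark}
Testing (iii) does not require integrating $\GGG$. The equations $M_\ell\Gamma=b_\ell$ say that the normal component of $e^\sharp$ lies in $\mathfrak m_x^{r+1}+\mathfrak m_\xi^{\ell+1}$, where $\mathfrak m_x$ and $\mathfrak m_\xi$ are the ideals of the leaf and of the point. So the ranks at $\xi$ do not depend on the choice of \eqref{eq:prenormal}. They involve only a finite jet of that form at $\xi$, which is obtained from a finite jet of $(f,g)$ by algebraic operations.
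\end{remark}

The proof of the theorem is given in Section~\ref{sec:proof}. The value of $\rho(k)$ comes from the next result.

\subsection{Polynomial symmetries of trivial systems}

\begin{proposition}[Vanishing of prolongations]\label{prop:vanishing}
If $S\subset V$ is a reduced submanifold of dimension $k$, then $\g(S)_{\rho(k)}=0$.
\end{proposition}

We use the following consequence of the Eagon--Northcott theorem, derived in Appendix~\ref{app:algebra}.

\begin{lemma}\label{lem:degree}
Suppose that the complexification of a subspace $\g\subset\mathfrak{gl}(V)$ contains no element of rank one. If $Q\in\g_j$ takes its values in a subspace of dimension at most $j$, then $Q=0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:vanishing}]
Put $\g=\g(S)$. This algebra is kept fixed when we shrink $S$ below.

\smallskip\noindent\emph{Step 1: $\g_{k+1}=0$.}
Suppose that $\eta\otimes v\in\g\otimes\CC$ with $\eta\neq0$. Then $\eta(s)v\in T_s\otimes\CC$ for all $s\in S$. Since open subsets of $S$ span $V$, we have $\eta(s)\neq0$ on a dense set. So $v\in T_s\otimes\CC$ for all $s$, and hence $v=0$. Thus Lemma~\ref{lem:degree} applies to $\g$.

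If $P\in\g_{k+1}$ and $s\in S$, then $\partial_sP=DP(\cdot)s$ belongs to $\g_k$ and takes its values in $T_s$. It therefore vanishes. Since $S$ spans $V$, we get $P=0$.

This settles the case $k\leq2$. From now on $k\geq3$, and we suppose for a contradiction that $0\neq P\in\g_k$.

\smallskip\noindent\emph{Step 2: every non-empty open subset of $S$ is reduced.}
Otherwise Lemma~\ref{lem:split} gives an open subset $\bar S\times\Omega$ with $W\neq0$. Each $DP(x)$ preserves $W$, so $P$ induces a map $\bar P\in\g(\bar S)_k$ on $V/W$. As $\dim\bar S\leq k-1$, Step~1 applied to $\bar S$ gives $\bar P=0$. Thus $P$ takes its values in $W$. Since $\dim W\leq k$, this contradicts Lemma~\ref{lem:degree}. In particular, we may assume that $S$ is connected.

\smallskip\noindent\emph{Step 3: all $T_s$ lie in one subspace $V'$ of dimension $k+1$.}
The bilinear map $(a,a')\mapsto\partial_a\partial_{a'}P$ is not zero. Hence $\partial_s\partial_{s'}P\neq0$ for a dense set of pairs $(s,s')\in S\times S$. This element of $\g_{k-2}$ takes its values in $T_s\cap T_{s'}$. By Lemma~\ref{lem:degree},
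\[
\dim(T_s\cap T_{s'})\geq k-1
\]
for these pairs, and by semicontinuity for all pairs.

Choose two distinct tangent spaces $T_1,T_2$, and set $V'=T_1+T_2$ and $Z=T_1\cap T_2$. Every $T_s$ either lies in $V'$ or contains $Z$. If some tangent space $T_3$ were not contained in $V'$, then $T_3\cap V'=Z$, and each $T_s\subset V'$ would contain $Z$ as well. All tangent spaces would then contain $Z\neq0$, which is excluded.

It follows that $S\subset s+V'$ for every $s\in S$. Since $S$ spans $V$,
\begin{equation}\label{eq:codim}
V=\RR s+V',\qquad \g V\subset V'.
\end{equation}

\smallskip\noindent\emph{Step 4: the Gauss map $s\mapsto T_s$ has rank at most one.}
Let $K_s\subset T_s$ be the kernel of its differential, that is, the kernel of the second fundamental form of $S$. Fix $x$ and let $B=D^2P(x)$. This is a symmetric bilinear map with $B(v,\cdot)\in\g$ for all $v$. We argue as in \cite{HM}. The field $s\mapsto B(s,s)$ is tangent to $S$, and its derivative $2B(t,s)$ along any $t\in T_s$ again lies in $T_s$. Hence $B(s,s)\in K_s$. In other words, $\partial_s^2P\in\g_{k-2}$ takes its values in $K_s$.

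Suppose that $\dim K_s\leq k-2$ at some point, and hence on an open set. There $\partial_s^2P=0$ by Lemma~\ref{lem:degree}, and differentiating in $s$ gives $\partial_t\partial_sP=0$ for $t\in T_s$. So each $D(\partial_sP)(x)\in\g$ vanishes on $\RR s+T_s$, which has codimension at most one by \eqref{eq:codim}. As $\g$ has no element of rank one, $\partial_sP=0$ on that open set. This gives $P=0$, a contradiction.

\smallskip\noindent\emph{Step 5: the case of rank one.}
The Gauss map is not constant. After shrinking $S$ we can therefore write $T_s=\ker\eta(\tau(s))$, where $\tau$ is a submersion of $S$ onto an interval and $\eta$ is a curve in $(V')^*$ with $\eta\wedge\eta'\neq0$. The second fundamental form, paired with $\eta$, is $(t,t')\mapsto-d\tau(t)\,\eta'(t')$. Its symmetry gives
\[
K_s=\ker d\tau=\ker\eta\cap\ker\eta'.
\]
By Step~2, the curve $\eta$ does not stay in a proper subspace on any subinterval. So, on some subinterval, $\eta,\eta',\dots,\eta^{(k)}$ is a basis of $(V')^*$.

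Let again $B=D^2P(x)$, which takes its values in $V'$ by \eqref{eq:codim}. Differentiating $\eta(\tau(s))B(v,s)=0$ along $t\in K_s$ gives $\eta B(v,t)=0$. Consequently the quadratic form $\varphi(\tau)=\eta(\tau)\circ B|_{V'\times V'}$ can be written as
\[
\varphi=a_0(\tau)\,\eta^2+a_1(\tau)\,\eta\eta'+a_2(\tau)\,(\eta')^2 .
\]
We claim that $\varphi=0$. Otherwise, let $j\leq2$ be the largest index with $a_j\not\equiv0$, and pass to an interval on which $a_j\neq0$.

Give the monomial $\eta^{(i)}\eta^{(i')}$, where $0\leq i,i'\leq k$, the weight $i+i'$. Differentiation in $\tau$ raises the weight by at most one. The part that raises it is the derivation defined by $\eta^{(i)}\mapsto\eta^{(i+1)}$ for $i<k$ and $\eta^{(k)}\mapsto0$. This derivation sends a non-zero form of pure weight less than $2k$ with non-negative coefficients to a non-zero form with non-negative coefficients. Since $k\geq3$, we have $j+k+1\leq2k$. Hence the highest weight in $\varphi^{(i)}$ is exactly $j+i$, for $0\leq i\leq k+1$.

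These $k+2$ forms are thus linearly independent. But they all belong to $\{\lambda\circ B|_{V'\times V'}:\lambda\in(V')^*\}$, which has dimension at most $k+1$. This proves the claim.

The covectors $\eta(\tau)$ span $(V')^*$, so $B$ vanishes on $V'\times V'$. For $v\in V'$, the map $B(v,\cdot)\in\g$ then has rank at most one, so it is zero. By symmetry, $B(v,\cdot)$ vanishes on $V'$ for every $v\in V$, so it is zero as well. Thus $D^2P=0$ and $P=0$, which is the final contradiction.
\end{proof}

\subsection{Proof of the characterisation}\label{sec:proof}

For a $V$-valued coframe $\theta$, seen as a matrix function, and a vector field $e$, we put
\begin{equation}\label{eq:Theta}
\Theta(e)=(\mathrm L_e\theta)\theta^{-1}-I=\theta(De-I)\theta^{-1}+(\partial_e\theta)\theta^{-1}.
\end{equation}
In the coordinates $(x,s)$ on $T\XXX$ given by $s=\theta(x)p$, we have
\begin{equation}\label{eq:lift}
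e^\sharp=e\,\partial_x+\Theta(e)s\,\partial_s .
\end{equation}
The next lemma is a version with parameters of Guillemin's flatness theorem for structures of finite type \cite{Gu}. A direct proof is in Appendix~\ref{app:integrability}.

\begin{lemma}\label{lem:integrability}
Let $\g\subset\mathfrak{gl}(V)$ be a Lie algebra with $\g_r=0$, where $r\geq1$, and let $\theta$ be a $V$-valued coframe near $0\in V$. Suppose that there is a smooth family of vector fields $e_x$, Euler-like at $x$, such that
\[
\Theta(e_x)(x+h)\in\g+O(|h|^{r+1}).
\]
Then there is a vector field $e$, Euler-like at $0$, with $\Theta(e)\in\g$ near $0$. If $\theta$ and $e_x$ depend smoothly on parameters, then $e$ can locally be chosen to depend smoothly on them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)$\Rightarrow$(ii).} In trivialising coordinates, $\Gamma=0$ is a solution.

\medskip\noindent\emph{(ii)$\Rightarrow$(i).} Let $e_x$ satisfy \eqref{eq:family}.

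\smallskip\noindent\emph{Step 1: an adapted connection.}
Write $e_x(x+h)=h+\frac12B_x(h,h)+O(|h|^3)$ with $B_x$ symmetric. The equations with $|\beta|=1$ read
\begin{equation}\label{eq:L1}
\frac{\partial\ff}{\partial x}\,h=N\,B_x(h,F)\qquad\text{for all }h\in\RR^d .
\end{equation}
They say that the vectors $h\,\partial_x+B_x(h,p)\,\partial_p$ are tangent to $\SSS$. These are the horizontal vectors of the torsion-free connection $\nabla_hv=Dv\,h-B(h,v)$.

Let $V=T_{x_0}\XXX$, and let $S\subset V$ be a small neighbourhood of $F(x_0,w_0)$ in the fibre of $\SSS$. Let $\theta(x):T_x\XXX\to V$ be parallel transport along the segment from $x$ to $x_0$. Then, as germs,
\begin{equation}\label{eq:model}
\SSS=\{(x,p):\theta(x)p\in S\}.
\end{equation}
In the coordinates $(x,s)$, the horizontal vectors have the form $h\,\partial_x+A_x(h)s\,\partial_s$. They are tangent to $\XXX\times S$, so the connection matrices $A_x(h)$ belong to $\g(S)$.

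\smallskip\noindent\emph{Step 2: splitting the system.}
Along the leaf through $\xi_0$, the space $\HHH/\GGG$ is spanned by all the vectors $\partial_w^\gamma F(x_0,w)$, $|\gamma|\geq0$. It has constant rank by (R3) and is invariant under $\partial_w$, so it is a constant subspace $U\subset V$. Every non-empty open subset of $S$ then spans $U$. By Lemma~\ref{lem:split} we may take $S=\{0\}\times\bar S\times\Omega$, with $\bar S$ reduced and $\Omega$ open in $W$.

Since $\g(S)$ preserves $W$ and $U$, the distributions $\theta^{-1}W\subset\theta^{-1}U$ are parallel. They are involutive because $\nabla$ is torsion-free. Choose coordinates $x=(t,q,\zeta)$, centred at $x_0$, such that
\[
\theta^{-1}W=\spn\{\partial_\zeta\},\qquad\theta^{-1}U=\spn\{\partial_q,\partial_\zeta\}.
\]
Let $\bar\theta$ be the block of $\theta$ that maps the $q$-directions to $\bar V$. The germ $\SSS$ is given by $\dot t=0$ and $\bar\theta(t,q,\zeta)\dot q\in\bar S$.

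As $\nabla$ is torsion-free, the horizontal lift of $\partial_{\zeta_i}$ is $\partial_{\zeta_i}-(\nabla_p\partial_{\zeta_i})\,\partial_p$. Its vertical part lies in $\theta^{-1}W$, so it is tangent to $\SSS$. Hence $\partial_{\zeta_i}$ is itself tangent to $\SSS$, and we may set $\zeta=0$ in $\bar\theta$:
\begin{equation}\label{eq:split}
\SSS=\{\dot t=0,\ \ \bar\theta(t,q)\dot q\in\bar S\}.
\end{equation}
If $\bar V=0$, this is already trivial. Otherwise we replace $\theta$ by $\operatorname{diag}(I,\bar\theta(t,q),I)$. Then \eqref{eq:model} still holds, for a model $S=\{0\}\times\bar S\times\Omega$ of the same kind.

\smallskip\noindent\emph{Step 3: restriction to slices.}
By \eqref{eq:family} and \eqref{eq:lift}, every Taylor coefficient in $h$ of $\Theta(e_x)(x+h)$ of order at most $r$ maps each $s\in S$ into $T_s$. That is,
\[
\Theta(e_x)(x+h)\in\g(S)+O(|h|^{r+1}).
\]
By Lemma~\ref{lem:split}, the $(t,q)$-block of an element of $\g(S)$ is zero, and its $(q,q)$-block lies in $\bar\g=\g(\bar S)$.

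Take $x=(t,q,0)$, write $e_x=(e^t,e^q,e^\zeta)$, and restrict to the slice formed by the points $(t,q+h,0)$. The $(t,q)$-block of \eqref{eq:Theta} gives $\partial e^t/\partial q=O(|h|^{r+1})$. Since $e^t(x)=0$, we get $e^t=O(|h|^{r+2})$ on the slice. The $(q,q)$-block equals
\[
\bar\Theta(e^q)+(\partial_{e^t}\bar\theta)\bar\theta^{-1},
\]
where $\bar\Theta$ is the operator \eqref{eq:Theta} of the coframe $\bar\theta(t,\cdot)$. Therefore $\bar\Theta(e^q)\in\bar\g+O(|h|^{r+1})$. Moreover, the restriction of $e^q$ to the slice is Euler-like at $q$.

\smallskip\noindent\emph{Step 4: integration.}
We have $\dim\bar S\leq k$, and $\rho$ is non-decreasing, so Proposition~\ref{prop:vanishing} gives $\bar\g_r=0$. Apply Lemma~\ref{lem:integrability} with the parameter $t$. It yields a field $\bar e(t,q)$ in the variable $q$, Euler-like at $q=0$, with $\bar\Theta(\bar e)\in\bar\g$. By \eqref{eq:lift}, for each $t$ the field $\bar e^{\,\sharp}$ is tangent to $\{\bar\theta(t,q)\dot q\in\bar S\}$.

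Let $\tilde q(t,q)=q+O(|q|^2)$ linearise $\bar e$. By \eqref{eq:radial}, and since $\dot t=0$ on $\SSS$, the constraints \eqref{eq:split} become $\dot t=0$ and $\bar\theta(t,0)\dot{\tilde q}\in\bar S$. Finally, in the coordinates $(t,\hat q,\zeta)$ with $\hat q=\bar\theta(t,0)\tilde q$, they read $\dot t=0$ and $\dot{\hat q}\in\bar S$. This proves (i).

\medskip\noindent\emph{(iii)$\Rightarrow$(ii).}
By lower semicontinuity of the rank, $M_\ell$, $\widehat M_\ell$, and $\widehat M_{\ell+1}$ have the same constant rank near $\xi_0$. So $M_\ell(x,w_0)\Gamma=b_\ell(x,w_0)$ has a smooth solution $\Gamma(x)$. The first $w$-derivatives of the rows of $\widehat M_\ell$ are rows of $\widehat M_{\ell+1}$. Hence the row space of $\widehat M_\ell$ is invariant under $\partial_w$, and so it is independent of $w$. Thus $\Gamma(x)$ solves $(L_r)$ for all $w$ near $w_0$.

\medskip\noindent\emph{Necessity of (iii).}
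Differentiating $(L_r)$ in $w$ shows that (ii) implies $\rk\widehat M_j=\rk M_j$ for all $j\geq r$. This gives (iii) at an $\ell$-regular point. It remains to show that $\xi_0$ is $\ell$-regular for some $\ell$ when $\Sigma$ is analytic and trivialisable.

Take \eqref{eq:prenormal} analytic and let $K(x)=\bigcap_w\ker M(x,w)$. This is the space of $(r+1)$-jets at $x$ of vector fields that are $O(|h|^2)$ and whose tangent lift is tangent to $\SSS$ up to $O(|h|^{r+1})$. In trivialising coordinates it becomes $\g(S')_2\oplus\dots\oplus\g(S')_{r+1}$, for an open subset $S'$ of the fibre $S$ over $x_0$. We may take $S$ connected, and then $\g(S')=\g(S)$ by analyticity. So $\dim K(x)$ is constant.

By analyticity again, $\ker M_\ell(\xi_0)=K(x_0)$ for some $\ell$. For $\xi$ near $\xi_0$ we obtain
\[
\rk M_\ell(\xi_0)\leq\rk M_{\ell+1}(\xi)\leq c-\dim K(x)=\rk M_\ell(\xi_0),
\]
as required.
\end{proof}

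\section{Order of the characterisation}\label{sec:order}

\subsection{Systems that are trivial up to order $\rho(k)-1$}

Suppose that $(L_r)$ is solvable. By \eqref{eq:radial}, along each leaf of $\GGG$ the system agrees up to $O(|h|^{r+1})$ with a trivialisable one. Thus no condition on the derivatives $\partial_x^\beta\partial_w^\gamma\ff$ with $|\beta|\leq r$, imposed leaf by leaf, can distinguish it from a trivialisable system, however large $\gamma$ may be. The next theorem therefore gives a lower bound for every test of this kind.

\begin{theorem}[Optimality of the order]\label{thm:sharp}
Let $m\geq1$, $0\leq k\leq m$, and $n\geq m+k+2$. There is an analytic system with $n$ states and $m$ controls, satisfying {\rm(R1)--(R3)} at a point $\xi_0$, for which $(L_{\rho(k)-1})$ is solvable but which is not locally trivialisable at $\xi_0$. For $k\leq2$ the same is true when $n=m+k+1$.
\end{theorem}

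The obstruction is the Gaussian curvature for $k=1$ and the Cotton tensor for $k=2$. For $k\geq3$ it is a Saint-Venant compatibility condition for symmetric tensors; see \cite{Sh} for these conditions.

\begin{proof}
Adding equations $\dot w'=u'$ does not change $(L_r)$. Adding an equation $\dot t=0$ does not affect its solvability: a solution extends by the Euler field in $t$, and the $x$-components of a solution for the extended system restrict to a solution on $t=0$. By Theorem~\ref{thm:main}, these operations do not affect trivialisability either. It is thus enough to construct $\SSS$ with $d=k+1$ for $k\leq2$, and with $d=k+2$ for $k\geq3$.

\smallskip\noindent\emph{The case $k=0$.}
The test $(L_0)$ is empty. The equation $\dot x=x$ cannot be made constant near $0$.

\smallskip\noindent\emph{The case $k=1$.}
Let $\SSS$ be the unit tangent bundle of the round sphere. The Levi-Civita connection solves \eqref{eq:L1}, which is $(L_1)$. An arc of the unit circle determines the metric, so in trivialising coordinates the metric would have constant coefficients. This is impossible.

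\smallskip\noindent\emph{The case $k=2$.}
Let $\SSS$ be the set of non-zero null vectors of an analytic Lorentzian metric $\mathsf g$ in dimension three whose Cotton tensor does not vanish at $x_0$. An open piece of the null cone determines the conformal class. So trivialisability would make $\mathsf g$ conformally flat near $x_0$, which it is not.

For each $x$, let $\sigma_x(x+h)$ be the quadratic form in $h$ whose Hessian is the Schouten tensor of $\mathsf g$ at $x$. The metric $\exp(2\sigma_x)\mathsf g$ has zero Schouten tensor at $x$. Since the dimension is three, its whole curvature vanishes at $x$. In its normal coordinates at $x$, its coefficients are therefore constant up to $O(|h|^3)$. The Euler fields of these coordinates depend smoothly on $x$ and satisfy \eqref{eq:family} with $r=2$.

\smallskip\noindent\emph{The case $k\geq3$.}
Consider, around the origin, the system
\[
\Sigma_k\,:\ \left\{\begin{array}{rl}
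\dot x_1&=1,\qquad \dot x_2=w_k,\\
\dot z_i&=w_i,\qquad 1\leq i\leq k-1,\\
\dot z_0&=x_2^k-\sum_{i=1}^{k-1}w_k^i\,w_i,\\
\dot w&=u\in\RR^k .
\end{array}\right.
\]
Its velocities are described by the constraints $\dot x_1=1$ and $\sum_{i=0}^{k-1}\dot x_2^{\,i}\dot z_i=x_2^k$.

Take a point whose $x_2$-coordinate is $a$. The polynomial $\pi_a(x_2)=x_2^k-(x_2-a)^k$ has degree at most $k-1$. We can therefore define polynomials $U_i(x_1,x_2)$ by
\[
\sum_{i=0}^{k-1}\lambda^iU_i=\int_0^{x_1}\pi_a(x_2-\lambda\tau)\,d\tau .
\]
They satisfy $(\partial_{x_1}+\lambda\partial_{x_2})\sum_i\lambda^iU_i=\pi_a(x_2)$. With $\tilde z_i=z_i-U_i$, the constraints become
\[
\dot x_1=1,\qquad\sum_{i=0}^{k-1}\dot x_2^{\,i}\,\dot{\tilde z}_i=(x_2-a)^k .
\]
The Euler field of the coordinates $(x_1,x_2,\tilde z)$, centred at the chosen point, depends smoothly on that point and satisfies \eqref{eq:family} with $r=k-1$. Thus $(L_{k-1})$ is solvable.

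Suppose now that $(L_k)$ has a solution $e$ at the origin. Let $Z_i$ be the homogeneous part of degree $k+1$ of the $z_i$-component of $e$. In the $z_0$-component of \eqref{eq:D}, set $w_1=\dots=w_{k-1}=0$ and $w_k=\lambda$, and collect the terms of degree $k$ in the state. We obtain
\[
k\,x_2^k=(\partial_{x_1}+\lambda\partial_{x_2})\sum_{i=0}^{k-1}\lambda^iZ_i .
\]
Comparing the powers of $\lambda$ gives
\[
\partial_{x_1}Z_0=kx_2^k,\qquad \partial_{x_2}Z_{i-1}=-\partial_{x_1}Z_i\quad(1\leq i\leq k-1),\qquad\partial_{x_2}Z_{k-1}=0 .
\]
Hence $\partial_{x_2}^kZ_0=(-\partial_{x_1})^{k-1}\partial_{x_2}Z_{k-1}=0$, whereas $\partial_{x_1}\partial_{x_2}^kZ_0=k\cdot k!$. This contradiction shows that $\Sigma_k$ is not trivialisable.
\end{proof}

\subsection{Non-degenerate systems with a scalar control}

The sphere shows that a curvature condition is needed for $n=3$ and $m=1$, even under the non-degeneracy assumption $g\wedge\mathrm{ad}_gf\wedge\mathrm{ad}^2_gf\neq0$ of \cite{SR}. Under the analogous assumption in higher dimensions, it is redundant.

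\begin{proposition}[First order test]\label{prop:scalar}
Let $m=1$ and $n\geq4$, and suppose that $g,\mathrm{ad}_gf,\dots,\mathrm{ad}_g^{n-1}f$ are independent at $\xi_0$. Then $\Sigma$ is locally trivialisable at $\xi_0$ if and only if $(L_1)$ is solvable.
\end{proposition}

\begin{proof}
Assumptions (R1)--(R3) hold with $k=1$, and necessity is clear. Conversely, Step~1 of the proof of Theorem~\ref{thm:main} gives a torsion-free connection $\nabla$ whose horizontal vectors are tangent to $\SSS$. In the coframe $\theta$, its connection matrices, and hence its curvature, take values in $\g(S)$. Here $S$ is a curve $s(w)$ for which $s',\dots,s^{(d)}$ are independent.

If $0\neq A\in\g(S)$, then $As=a(w)s'$ with $a\not\equiv0$. The image of $A$ contains $s'$ on an interval, and hence all its derivatives. So $A$ is invertible. For $s\neq0$ the map $A\mapsto As\in T_s$ is therefore injective, and $\dim\g(S)\leq1$.

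The curvature is thus either zero or of the form $\omega\otimes A$, with $\omega$ a $2$-form and $A$ invertible. In the second case the first Bianchi identity gives
\[
\omega(v_1,v_2)v_3+\omega(v_2,v_3)v_1+\omega(v_3,v_1)v_2=0,
\]
and so $\omega=0$, because $d\geq3$. Hence $\nabla$ is flat. In its affine coordinates the fields $\partial_{x_i}$ are tangent to $\SSS$, and the system is trivial.
\end{proof}

\section{Conclusions and Perspectives}

Under (R1)--(R3), trivialisability is decided by the linear algebraic system $(L_{\rho(k)})$, whatever the numbers of states and controls. The order $\rho(k)$ cannot be lowered when $n\geq m+k+2$, nor when $k\leq2$ and $n=m+k+1$. Two questions are not settled here. For $k\geq3$ and $n=m+k+1$, where the velocities form hypersurfaces, Theorem~\ref{thm:main} applies but we have not shown that its order is optimal. It would also be interesting to have a finite test at points where the rank of $\GGG^1$ drops. At such points the characterisation by symmetries of \cite[Theorem 1(ii)]{SR} remains valid.

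\appendix

\section{Technical lemma for the proof of Proposition~\ref{prop:vanishing}}\label{app:algebra}

We use the following case of the theorem of Eagon and Northcott \cite{EN}. Let $\Lambda$ be an $a\times b$ matrix of linear forms over a complex polynomial ring, with $a\geq b$. If its $b\times b$ minors generate an ideal of height $a-b+1$, then the Eagon--Northcott complex is a minimal free resolution of the quotient by that ideal. In particular, these $\binom ab$ minors are linearly independent.

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
We complexify all spaces. Let $d=\dim V$, and let $Q$ take its values in a subspace $Y$ of dimension $b\leq j$. We may assume $b\geq1$. Put $\mathfrak a=\g\cap\operatorname{Hom}(V,Y)$, so that $DQ(x)\in\mathfrak a$ for all $x$.

The maps of rank one form a projective variety of dimension $d+b-2$ in $\mathbb P\operatorname{Hom}(V,Y)$, which is disjoint from $\mathbb P\mathfrak a$. Cut it successively by generic hyperplanes containing $\mathbb P\mathfrak a$. Each cut lowers the dimension, so the intersection is empty after $d+b-1$ cuts. We obtain a linear map $\pi:\operatorname{Hom}(V,Y)\to\CC^{d+b-1}$ that vanishes on $\mathfrak a$ and on no map of rank one.

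For $\eta\in V^*$ and $y\in Y$, set $\Lambda(\eta)y=\pi(\eta\otimes y)$. This is a $(d+b-1)\times b$ matrix of linear forms in $\eta$, and it has rank $b$ whenever $\eta\neq0$. Its maximal minors thus generate an ideal of height $d$, so they are linearly independent. Their number $\binom{d+b-1}{b}$ is the dimension of the space of forms of degree $b$ in $\eta$, so they span that space.

Now $\Lambda(\partial)Q=\pi(DQ)=0$. By Cramer's rule, $\Delta(\partial)Q=0$ for every maximal minor $\Delta$. Hence all derivatives of $Q$ of order $b$ vanish. Since $Q$ is homogeneous of degree $j\geq b$, it is zero.
\end{proof}

\section{Technical lemma for the proof of Theorem~\ref{thm:main}}\label{app:integrability}

\begin{proof}[Proof of Lemma~\ref{lem:integrability}]
Let $d=\dim V$. Denote by $\RRR_j(x)$ the set of $j$-jets at $x$ of vector fields $e$ such that $\Theta(e)(x+h)\in\g+O(|h|^j)$. It is defined by affine equations whose coefficients are smooth in $x$.

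\smallskip\noindent\emph{Step 1: normalisation at a point.}
Let $a$ be a $\g$-valued function. Replacing $\theta$ by $\exp(a)\theta$ conjugates $\Theta(e)$ by $\exp(a)$ and adds a $\g$-valued function to it. So it changes neither the sets $\RRR_j$ nor the hypothesis.

Fix any point and take it as the origin of coordinates in which $e_0(h)=h$ and $\theta(0)=I$. Suppose that $\theta=I+\psi_j+O(|h|^{j+1})$, with $\psi_j$ homogeneous of degree $j$ and $1\leq j\leq r$. Then $\Theta(e_0)=j\psi_j+O(|h|^{j+1})$. Hence $\psi_j$ is $\g$-valued, and we remove it by passing to $\exp(-\psi_j)\theta$. After $r$ such steps,
\[
\theta=I+\psi+O(|h|^{r+2}),\qquad\psi\text{ homogeneous of degree }r+1 .
\]
For every vector field $e$, formula \eqref{eq:Theta} now gives
\begin{equation}\label{eq:expansion}
\Theta(e)=De-I+\partial_{e(0)}\psi+O(|h|^{r+1}).
\end{equation}
Therefore $\RRR_r(0)$ consists of the jets
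\begin{equation}\label{eq:jets}
v+h+P_1(h)+\dots+P_r(h),\qquad v\in V,\quad P_i\in\g_i .
\end{equation}
It is non-empty, and its dimension does not depend on the chosen point. So $\RRR_r$ is a smooth affine subbundle of the bundle of $r$-jets.

\smallskip\noindent\emph{Step 2: the projection $\RRR_{r+1}\to\RRR_r$ is onto.}
We keep the normalisation of Step~1 and write $E(x,h)=e_x(x+h)=h+O(|h|^2)$. Modulo terms of total degree at least $r+2$ in $(x,h)$,
\[
\Theta(e_x)(x+h)=D_hE(x,h)-I+D\psi(x+h)\,h .
\]
By hypothesis, all terms of degree at most $r$ in $h$ are $\g$-valued. Take those that are linear in $x$ and of degree $r$ in $h$, and evaluate them at $x=v$. Since $\partial_v\psi$ is homogeneous of degree $r$, we get
\[
D_hE_{1,r+1}(v,h)+r\,\partial_v\psi(h)\in\g,
\]
where $E_{1,r+1}$ is the Taylor component of $E$ of bidegree $(1,r+1)$. By \eqref{eq:expansion}, adding $\frac1rE_{1,r+1}(v,h)$ to \eqref{eq:jets} produces an element of $\RRR_{r+1}(0)$.

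\smallskip\noindent\emph{Step 3: the Frobenius theorem.}
Let $(x_i,e_\alpha)$ be the standard coordinates on the jet bundle. Let $\mathcal C\subset T\RRR_r$ be the common kernel of the contact forms
\[
de_\alpha-\sum_ie_{\alpha+1_i}\,dx_i,\qquad|\alpha|<r .
\]
A vector of $\mathcal C$ that projects to zero in $x$ changes only the term of degree $r$ of the jet. By \eqref{eq:jets} it belongs to $\g_r=0$. Hence $\dim\mathcal C\leq d$ at every point.

By Step~2, every point of $\RRR_r$ is $j^r_xe$ for a field $e$ with $j_x^{r+1}e\in\RRR_{r+1}(x)$. Along the section $j^re$, the equations of $\RRR_r$ vanish to second order at $x$. These equations have constant rank, so the tangent $d$-plane of the section at $x$ is tangent to $\RRR_r$. The contact forms and their differentials vanish on this plane. It thus coincides with $\mathcal C$, and $\mathcal C$ is a smooth involutive distribution of rank $d$.

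The leaf of $\mathcal C$ through $j_0^re_0$ is the $r$-jet section of a vector field $e$. This field satisfies $\Theta(e)\in\g$, and it is Euler-like at $0$ because $r\geq1$. If there are parameters, the dimensions computed above do not depend on them. So $\RRR_r$, $\mathcal C$, and the leaf depend smoothly on the parameters.
\end{proof}

\end{document}
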